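\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\img}{\mathbf{img}}
\DeclareMathOperator{\rank}{\mathbf{rank}}
\DeclareMathOperator{\nul}{\mathbf{null}}
\DeclareMathOperator{\Dim}{\mathbf{dim}}
\DeclareMathOperator{\dist}{\mathbf{dist}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LB}{\langle L|B\rangle}

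\begin{document}

\title{Controllability of Matrix-weighted Networks:\\ Distance Bounds on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the dimension of the controllable subspace of leader-following consensus dynamics on a connected undirected graph with positive semi-definite $d\times d$ edge weights. Earlier distance bounds concern trees, a few special graphs, or weights that split into scalar layers. Our bound needs none of these restrictions. For one leader whose farthest node is at distance $r$, it gives dimension at least $d(r+1)$ whenever some path of positive definite edges leads to a farthest node, and it gives a rank-dependent estimate otherwise. For $m$ independently actuated leaders in a network that reaches consensus, it gives $d(1+r+\sum_i\lceil w_i/2\rceil)$, where $r$ is the largest distance from a node to its nearest leader and the $w_i$ are the edge lengths of a minimum spanning tree of the leaders. Equality occurs for all feasible values of these parameters. In contrast, the scalar bound $\delta$ given by pseudo-monotonically increasing sequences does not extend to $d\delta$. For positive definite weights and every $d\ge2$, the best constant $c$ for which the dimension is always at least $cd\delta$ is exactly $1/m$.
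\end{abstract}

\section{Introduction}

How much of a network can be steered from a few of its nodes depends on the underlying graph \cite{tanner,rahmani}. For consensus dynamics with positive scalar weights, graph distances give guarantees that hold for every choice of weights. With one leader, the dimension of the controllable subspace is at least the number of cells in the distance partition \cite{zhang}. With several leaders, it is at least the length $\delta$ of a longest pseudo-monotonically increasing (PMI) sequence of distance vectors \cite{yaz16}. Zero forcing supplies a complementary bound \cite{monshizadeh,yaz22}. The distance bounds rest on one fact: the products of the weights along the shortest paths between two nodes have a nonzero sum.

When the agents have $d$-dimensional states with coupled coordinates, the weights become matrices \cite{tuna,trinh}. The corresponding sum can then be singular, or even zero, although all weights are positive definite. Pan, Shao, Mesbahi, Xi and Li \cite{pan} obtained a distance bound for trees, where each sum has a single term. They proved that a tree with one leader has controllable dimension at least $d(r+1)$ if a positive definite path joins the leader to a node at the maximal distance $r$. They also stated bounds for cycles and complete graphs. Upper bounds by equitable partitions were extended to signed networks in \cite{zhao22}. More recently, Zhao \cite{zhao26} gave a lower bound by layer-specific distances, assuming that the dynamics split into $d$ orthogonal scalar layers. Lan and Zhao \cite{lan} proved such a bound for diagonal weights; for general weights they compute the Krylov subspaces directly. To our knowledge, no distance bound was available for general graphs with non-commuting weights.

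This paper provides one, for connected undirected graphs, positive semi-definite weights, and any number of independently actuated leaders (Theorem~\ref{thm:main}). For one leader, the tree hypothesis of \cite{pan} is removed, the positive definite path need not be a shortest path, and singular weights contribute according to their images (Theorem~\ref{thm:single}). For several leaders in a network that reaches consensus, we obtain a closed formula that is attained for all feasible values of its parameters (Theorem~\ref{thm:multi}). We then show that cancellation does real harm when there are $m\ge2$ leaders. Positive definite weights always guarantee dimension $d\delta/m$, and for every $d\ge2$ the factor $1/m$ cannot be improved (Theorem~\ref{thm:pmi}). No improvement of the PMI bound is claimed for $d=1$.

Sums over shortest paths describe the resolvent $(sI+L)^{-1}$ of the Laplacian $L$ as $s\to\infty$. We instead let $s\to0$, where positive semi-definiteness prevents cancellation. This use of the projection onto the null space is in the spirit of Hoffman's polynomial \cite{hoffman}, and the passage from $L$ to a block of its resolvent is akin to the nullity theorem \cite{fiedler}. The nested sets that organize the count are modeled on the moats of combinatorial optimization \cite{junger,goemans}.

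Notation is fixed in \S\ref{sec:pre} and the model in \S\ref{sec:problem}. The general bound and its single-leader form are proved in \S\ref{sec:lower}, and the formula for several leaders in \S\ref{sec:multi}. The PMI bound is the subject of \S\ref{sec:pmi}. We close with examples in \S\ref{sec:examples} and remarks in \S\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:pre}

We write $\underline{n}=\{1,\dots,n\}$. The image, null space, rank and trace of a matrix $M$ are $\img M$, $\nul M$, $\rank M$ and $\tr M$. For symmetric $M$, the notation $M\succeq0$ (or $M\succ0$) means that $M$ is positive semi-definite (or positive definite). Standard basis vectors are denoted by $e_i$, and $\mathbf{1}_n$ is the all-ones vector.

A vector $x\in\R^{dn}$ has blocks $x_1,\dots,x_n\in\R^d$. For $U\subseteq\underline{n}$, let
\[
\cX(U)=\{x\in\R^{dn} \mid x_i=0 \text{ for all } i\notin U\}.
\]
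For $M\in\R^{dn\times dn}$, the submatrix with block rows in $U$ and block columns in $U'$ is $M[U,U']$. An empty submatrix has rank zero.

\section{Problem Formulation}\label{sec:problem}

Throughout, $\cG=(\cV,\cE,A)$ is a connected undirected matrix-weighted network on $\cV=\underline{n}$. Each edge $(i,j)$ carries a nonzero $d\times d$ weight $A_{ij}=A_{ji}\succeq0$, and $A_{ij}=0$ for all other pairs. The Laplacian $L\in\R^{dn\times dn}$ has diagonal blocks $\sum_jA_{ij}$ and off-diagonal blocks $-A_{ij}$. The distance $\dist(i,j)$ is the least number of edges on a path from $i$ to $j$. The set $\cN[U]$ consists of the nodes in $U$ and their neighbors. A path is \emph{positive definite} if all of its weights are.

Let $\Lambda=\{l_1,\dots,l_m\}$ be a nonempty set of leaders, each with its own input. The dynamics are
\begin{equation}\label{eq:sys}
\dot x=-Lx+Bu,\qquad B=[e_{l_1}\ \cdots\ e_{l_m}]\otimes I_d .
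\end{equation}
The controllable subspace $\LB=\sum_{k\ge0}\img(L^kB)$ is the smallest $L$-invariant subspace that contains $\img B=\cX(\Lambda)$. It can only grow when leaders are added.

Since $x^\top Lx$ is the sum of $(x_i-x_j)^\top A_{ij}(x_i-x_j)$ over the edges, we have $L\succeq0$ and
\begin{equation}\label{eq:null}
\nul L=\{x \mid A_{ij}(x_i-x_j)=0 \text{ for all } (i,j)\in\cE\}.
\end{equation}
This space contains $\img(\mathbf{1}_n\otimes I_d)$. We say that $\cG$ \emph{reaches consensus} if the two spaces are equal, which is the condition for the unforced agents to agree asymptotically \cite{trinh}. By \eqref{eq:null}, it holds whenever the positive definite edges contain a spanning tree, and in particular when all weights are positive definite.

\section{Lower Bound on the Dimension of the Controllable Subspace}\label{sec:lower}

We first attach two quantities to a set of nodes. One is algebraic, and the other is read off from the graph and the images of the weights.

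\begin{defn}[Transmission rank]
For $U\subseteq\cV$, let
\[
\tau(U)=\max_{s>0}\ \rank\big((sI+L)^{-1}[\cV\setminus U,\ \Lambda\cap U]\big).
\]
\end{defn}

\begin{defn}[Path subspace]
For a path $\cP$ with at least one edge, let
\[
\cY(\cP)=\bigcap_{(i,j)\in\cP}\img A_{ij}\subseteq\R^d .
\]
For $U\subseteq\cV$, let $\cY(U)$ be the sum of the subspaces $\cY(\cP)$ over all paths $\cP$ that start at a leader in $U$ and end outside $U$.
\end{defn}

The transmission rank controls how much a subspace supported on $U$ must grow under one application of $L$.

\begin{lem}\label{lem:growth}
Let $U\subseteq\cV$, and let $K$ be a subspace with $\cX(\Lambda\cap U)\subseteq K\subseteq\cX(U)$. Then $K+LK\subseteq\cX(\cN[U])$ and
\[
\Dim(K+LK)\ge\Dim K+\tau(U).
\]
\end{lem}

\begin{IEEEproof}
The inclusion holds because the blocks of $L$ between distinct nonadjacent nodes are zero. Choose $s>0$ attaining $\tau(U)$ and put $M=sI+L$, which is invertible. Then
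\[
K+LK=K+MK=M(M^{-1}K+K),
\]
so $K+LK$ has the same dimension as $K'=M^{-1}K+K$. Consider the linear map on $K'$ that keeps only the blocks outside $U$. Its null space contains $K$. Since $K\supseteq\cX(\Lambda\cap U)$, its image contains the image of $M^{-1}[\cV\setminus U,\Lambda\cap U]$, which has dimension $\tau(U)$. The rank--nullity theorem finishes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:rank}
Let $U\ne\cV$ be a set of nodes that contains a leader. Then $\tau(U)\ge\Dim\cY(U)$. If $\cG$ reaches consensus, then $\tau(U)\ge d$.
\end{lem}

\begin{IEEEproof}
Let $\Pi$ be the orthogonal projection onto $\nul L$, and put $\Pi_U=\Pi[\cV\setminus U,\Lambda\cap U]$. By the spectral theorem, $s(sI+L)^{-1}\to\Pi$ as $s\to0^+$. A nonzero minor of $\Pi_U$ is therefore a limit of minors that are nonzero for small $s$. Hence
\[
\tau(U)\ge\rank\Pi_U .
\]
If $\cG$ reaches consensus, every block of $\Pi$ equals $I_d/n$, and so $\rank\Pi_U=d$.

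In general, choose a basis $y_1,\dots,y_p$ of $\cY(U)$ with $y_k\in\cY(\cP_k)$, where $\cP_k$ is a path from some $a_k\in\Lambda\cap U$ to some $b_k\notin U$. Let $X$ and $Z$ be the $dn\times p$ matrices whose $k$th columns are $e_{a_k}\otimes y_k$ and $e_{b_k}\otimes y_k$, respectively.

Take $x\in\nul L$. For each edge $(i,j)$ of $\cP_k$ we have $y_k\in\img A_{ij}$, so \eqref{eq:null} gives $y_k^\top(x_i-x_j)=0$. Summing along $\cP_k$ yields $y_k^\top x_{a_k}=y_k^\top x_{b_k}$. Thus the columns of $X-Z$ are orthogonal to $\nul L$, that is, $\Pi X=\Pi Z$.

Since $\nul L$ contains $\img(\mathbf{1}_n\otimes I_d)$, we also have $\Pi\succeq\frac1n\mathbf{1}_n\mathbf{1}_n^\top\otimes I_d$. With $Y=[y_1\ \cdots\ y_p]$, it follows that
\[
Z^\top\Pi X=X^\top\Pi X\succeq\tfrac1n Y^\top Y\succ0 .
\]
The nonzero block rows of $Z$ lie in $\cV\setminus U$, and those of $X$ lie in $\Lambda\cap U$. Hence $Z^\top\Pi X$ factors through $\Pi_U$, and $\rank\Pi_U\ge p$.
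\end{IEEEproof}

The balls around a single leader form a chain, in which each set contains the neighbors of the previous one. The next notion allows several such chains to grow separately and to merge.

\begin{defn}[Moat family]\label{def:moat}
Let $\cF$ be a collection of subsets of $\cV$. The \emph{core} $S^\circ$ of $S\in\cF$ is the union of the members of $\cF$ that are properly contained in $S$. We call $\cF$ a \emph{moat family} if
\begin{enumerate}
\item every member contains a leader;
\item any two distinct members $S,S'$ satisfy $S\cap S'=\emptyset$, $\cN[S]\subseteq S'$, or $\cN[S']\subseteq S$;
\item no core equals $\cV$.
\end{enumerate}
Put $\omega(S)=d$ if $S^\circ=\emptyset$, and $\omega(S)=\tau(S^\circ)$ otherwise.
\end{defn}

\begin{thm}\label{thm:main}
Let $\cG$ be a connected undirected network with positive semi-definite $d\times d$ weights, and let $\cF$ be a moat family for the leader set $\Lambda$. Then
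\begin{equation}\label{eq:main}
\Dim\LB\ge\sum_{S\in\cF}\omega(S),
\end{equation}
and $\omega(S)\ge\Dim\cY(S^\circ)$ whenever $S^\circ\ne\emptyset$. If $\cG$ reaches consensus, then
\[
\Dim\LB\ge d\,|\cF|.
\]
\end{thm}

\begin{IEEEproof}
For $U\subseteq\cV$, put $K_U=\LB\cap\cX(U)$ and $f(U)=\Dim K_U$. The function $f$ is monotone, and $f(U\cup U')\ge f(U)+f(U')$ for disjoint $U$ and $U'$. Moreover, $K_U$ contains $\cX(\Lambda\cap U)$, and $K_U+LK_U\subseteq\LB$. Lemma~\ref{lem:growth} therefore gives
\begin{equation}\label{eq:step}
f(\cN[U])\ge f(U)+\tau(U).
\end{equation}

We show by induction on $|S|$ that every $S\in\cF$ satisfies
\begin{equation}\label{eq:ind}
f(S)\ge\sum_{S'\in\cF,\ S'\subseteq S}\omega(S').
\end{equation}
If $S^\circ=\emptyset$, this says $f(S)\ge d$, which holds because $S$ contains a leader. Otherwise, let $S_1,\dots,S_k$ be the maximal members properly contained in $S$. By condition 2), they are pairwise disjoint and $\cN[S_i]\subseteq S$ for each $i$. Their union is $S^\circ$, so $\cN[S^\circ]\subseteq S$. By \eqref{eq:step},
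\[
f(S)\ge f(S^\circ)+\tau(S^\circ)\ge\sum_{i=1}^kf(S_i)+\omega(S).
\]
Each member properly contained in $S$ lies in exactly one $S_i$, so the induction hypothesis yields \eqref{eq:ind}.

The maximal members of $\cF$ are pairwise disjoint, and summing \eqref{eq:ind} over them proves \eqref{eq:main}. Finally, a nonempty core contains a leader and differs from $\cV$. The remaining assertions thus follow from Lemma~\ref{lem:rank}.
\end{IEEEproof}

For one leader, the same argument also identifies the powers of $L$ that produce the new directions.

\begin{thm}\label{thm:single}
Let $\cG$ be as in Theorem~\ref{thm:main}, with a single leader $l$. Let $\cC_0,\dots,\cC_r$ be the nonempty cells $\cC_k=\{v\mid\dist(l,v)=k\}$ of the distance partition. For $k\in\underline{r}$, let $\cY_k$ be the sum of $\cY(\cP)$ over all paths $\cP$, of any length, from $l$ to a node of $\cC_k$. Then
\begin{equation}\label{eq:single}
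\rank[B\ \ LB\ \cdots\ L^rB]\ge d+\sum_{k=1}^r\Dim\cY_k .
\end{equation}
If some positive definite path joins $l$ to a node of $\cC_r$, or if $\cG$ reaches consensus, then this matrix has full column rank, and
\[
\Dim\LB\ge d(r+1).
\]
\end{thm}

\begin{IEEEproof}
Put $U_k=\cC_0\cup\dots\cup\cC_k$ and $K_k=\img[B\ \cdots\ L^kB]$. Then $\cX(\{l\})\subseteq K_k\subseteq\cX(U_k)$ and $K_k=K_{k-1}+LK_{k-1}$. For $k\in\underline{r}$, Lemmas~\ref{lem:growth} and~\ref{lem:rank} give
\[
\Dim K_k-\Dim K_{k-1}\ge\tau(U_{k-1})\ge\Dim\cY(U_{k-1}).
\]
Since $\cY_k\subseteq\cY(U_{k-1})$ and $\Dim K_0=d$, this proves \eqref{eq:single}. A positive definite path from $l$ to $\cC_r$ ends outside $U_{k-1}$ for every $k\in\underline{r}$, so that $\cY(U_{k-1})=\R^d$. If $\cG$ reaches consensus, then $\tau(U_{k-1})\ge d$ by Lemma~\ref{lem:rank}. In both cases each of the $r$ increments is at least $d$.
\end{IEEEproof}

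The lower bound of \cite[\S IV]{pan} is the case of a tree with a positive definite path. When only the ranks of the weights are known, Theorem~\ref{thm:single} takes the following form.

\begin{cor}[Prescribed ranks]\label{cor:ranks}
In the setting of Theorem~\ref{thm:single}, let $\nu_k$ be the minimum of $\sum_{(i,j)\in\cP}(d-\rank A_{ij})$ over all paths $\cP$ from $l$ to $\cC_k$, with $\nu_0=0$. Then
\[
\Dim\LB\ge\sum_{k=0}^r\max\{0,\,d-\nu_k\}.
\]
For a path network led from one end, and for any prescribed ranks in $\underline{d}$, some weights with these ranks give equality.
\end{cor}

\begin{IEEEproof}
The codimension of an intersection is at most the sum of the codimensions. Hence $\Dim\cY_k\ge d-\nu_k$, and the bound follows from \eqref{eq:single}.

On a path, the $k$th edge has nullity $\nu_k-\nu_{k-1}<d$. Give it the diagonal $0$--$1$ weight whose zeros are in the positions $\nu_{k-1}+1,\dots,\nu_k$ modulo $d$. The system splits into $d$ scalar networks. In the $p$th one, the node at distance $k$ is connected to the leader exactly when $\nu_k<p$. So $\LB$ is supported on $\sum_k\max\{0,d-\nu_k\}$ coordinates.
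\end{IEEEproof}

\begin{cor}[Cycle and complete networks]\label{cor:cycle}
Suppose that a positive definite path joins a leader to a node farthest from it. Then $\Dim\LB\ge d(\lfloor n/2\rfloor+1)$ if $\cG$ is a cycle, and $\Dim\LB\ge2d$ if $\cG$ is complete with $n\ge2$. With one leader and identity weights, equality holds in both cases.
\end{cor}

\begin{IEEEproof}
Apply Theorem~\ref{thm:single} with $r=\lfloor n/2\rfloor$ and $r=1$, respectively. With identity weights, $L$ has $r+1$ distinct eigenvalues in both cases. Its minimal polynomial then has degree $r+1$, so $\Dim\LB\le d(r+1)$.
\end{IEEEproof}

For comparison, the values stated in \cite{pan} are $dn/2+1$ for even cycles and $d$ for complete networks.

\section{Lower Bound for Multiple Leaders}\label{sec:multi}

Growing balls around all leaders at the same speed gives a moat family whose size has a closed form.

\begin{defn}
The \emph{covering radius} of $\Lambda$ is
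\[
r=\max_{v\in\cV}\ \min_{l\in\Lambda}\ \dist(v,l).
\]
The \emph{leader spacings} $w_1,\dots,w_{m-1}$ are the edge lengths of a minimum spanning tree of the complete graph on $\Lambda$, in which the pair $l,l'$ has length $\dist(l,l')$.
\end{defn}

\begin{thm}\label{thm:multi}
If $\cG$ reaches consensus, then
\begin{equation}\label{eq:multi}
\Dim\LB\ge d\Big(1+r+\sum_{i=1}^{m-1}\Big\lceil\frac{w_i}{2}\Big\rceil\Big).
\end{equation}
The spacings always satisfy $1\le w_i\le2r+1$. Conversely, for any integers $r\ge0$ and $w_1,\dots,w_{m-1}$ in this range, there is a tree with $m$ leaders and these parameters on which \eqref{eq:multi} is an equality for all positive definite weights.
\end{thm}

\begin{IEEEproof}
Let $H_\theta$ be the graph on $\Lambda$ that joins two leaders when their distance is at most $\theta$. By Kruskal's algorithm, $H_\theta$ has $1+|\{i\mid w_i>\theta\}|$ components. Assign to each node of $\cG$ a nearest leader. The leaders assigned to adjacent nodes are at distance at most $2r+1$. Since $\cG$ is connected, so is $H_{2r+1}$, and hence $w_i\le2r+1$.

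For $0\le k\le r$ and each component $Q$ of $H_{2k}$, define the set of level $k$
\[
S(Q,k)=\{v\mid\dist(v,l)\le k\text{ for some } l\in Q\}.
\]
Sets of the same level are disjoint, because two balls of radius $k$ can meet only if their centers are at distance at most $2k$. Now let $k'<k$. A component $Q'$ of $H_{2k'}$ lies in a unique component $Q$ of $H_{2k}$, and
\[
\cN[S(Q',k')]\subseteq S(Q,k).
\]
In particular, $S(Q',k')$ is disjoint from the other sets of level $k$. Since $k'<r$, we have $S(Q',k')\ne\cV$, so by connectivity it is a proper subset of $S(Q,k)$.

The sets $S(Q,k)$ are therefore distinct and satisfy conditions 1) and 2) of Definition~\ref{def:moat}. Every core is a union of sets of level less than $r$, so it omits the nodes at distance $r$ from $\Lambda$. Thus the sets form a moat family $\cF$, and
\[
|\cF|=\sum_{k=0}^r\big(1+|\{i\mid w_i>2k\}|\big)=1+r+\sum_i\Big\lceil\frac{w_i}{2}\Big\rceil,
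\]
where the last step uses $w_i\le2r+1$. Theorem~\ref{thm:main} gives \eqref{eq:multi}.

For the converse, take a path $v_0,\dots,v_r$ and let $l_m=v_0$. For each $i\in\underline{m-1}$, attach at $v_{\lfloor w_i/2\rfloor}$ a path with $\lceil w_i/2\rceil$ new nodes, and let its far end be $l_i$. Then $\dist(l_m,l_i)=w_i$. For distinct $i,j<m$ with $w_i\le w_j$,
\[
\dist(l_i,l_j)=\Big\lceil\frac{w_i}2\Big\rceil-\Big\lfloor\frac{w_i}2\Big\rfloor+w_j\ge w_j .
\]
So the star centered at $l_m$ is a minimum spanning tree, and the spacings are the $w_i$. Every node is within distance $r$ of a leader, and $v_r$ is at distance at least $r$ from each leader. So the covering radius is $r$. The tree has $n=1+r+\sum_i\lceil w_i/2\rceil$ nodes. The right side of \eqref{eq:multi} is thus $dn$, which forces equality.
\end{IEEEproof}

Theorem~\ref{thm:multi} may be applied to any nonempty subset of the leaders. It may also be applied to any larger set $\Lambda'$ with $\cX(\Lambda')\subseteq\LB$, since this leaves $\LB$ unchanged. For positive definite weights, the set derived from $\Lambda$ by zero forcing \cite{monshizadeh} has this property. Indeed, if $i\in\Lambda'$ has exactly one neighbor $j\notin\Lambda'$, then $L(e_i\otimes y)$ equals $-e_j\otimes A_{ij}y$ modulo $\cX(\Lambda')$, so $j$ can be added to $\Lambda'$. For the derived set, \eqref{eq:multi} is at least the zero forcing bound $d|\Lambda'|$.

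If the weights are diagonal, \eqref{eq:multi} can be applied with $d=1$ to each component of each scalar layer that contains a leader. The terms $1+r$ alone then give the layer-specific bound of \cite{zhao26,lan} for undirected networks. Those papers also allow directed edges, which are not treated here.

\section{On the PMI Bound}\label{sec:pmi}

The scalar single-leader bound survives the passage to positive definite weights, with a factor $d$. We now show that the scalar multi-leader bound does not.

\begin{defn}[PMI sequence \cite{yaz16}]
A sequence of nodes $v_1,\dots,v_p$ is \emph{pseudo-monotonically increasing} if for each $i$ there is a leader $l$ such that $\dist(v_i,l)<\dist(v_j,l)$ for all $j>i$. The largest length of such a sequence is denoted by $\delta$.
\end{defn}

For $d=1$, every connected network with positive weights satisfies $\Dim\LB\ge\delta$ \cite[Theorem 3.2]{yaz16}. Consequently $\Dim\LB\ge d\delta$ when all weights are positive multiples of $I_d$. The following matrices allow us to violate this inequality.

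\begin{lem}\label{lem:trace}
For every $d\ge2$ there are $d\times d$ matrices $E,F\succ0$ and orthogonal projections $P_1,P_2$ such that $P_1+P_2\succ0$ and
\[
\tr(EP_1F)=\tr(EP_2F)=0 .
\]
\end{lem}

\begin{IEEEproof}
Put $R=I_d+(2d-1)e_1e_2^\top$, and let
\[
F=RR^\top,\qquad E=R^{-\top}(I_d+e_2e_2^\top)R^{-1}.
\]
Both matrices are positive definite. Since $e_2^\top R^{-1}=e_2^\top$,
\[
FE=I_d+\big((2d-1)e_1+e_2\big)e_2^\top,
\]
which has trace $d+1$. For $y=\alpha e_1+\beta e_2$, a direct computation gives
\[
(d+1)\,y^\top y-y^\top FEy=(\alpha-\beta)\big(d\alpha-(d-1)\beta\big).
\]
The right side vanishes at $y_1=e_1+e_2$ and at $y_2=(d-1)e_1+de_2$. Let $P_k=I_d-y_ky_k^\top/(y_k^\top y_k)$. Then
\[
\tr(EP_kF)=\tr(FE)-\frac{y_k^\top FEy_k}{y_k^\top y_k}=0 .
\]
The null spaces of $P_1$ and $P_2$ are distinct lines, so $P_1+P_2\succ0$.
\end{IEEEproof}

\begin{thm}\label{thm:pmi}
Every network with $m$ leaders that reaches consensus satisfies
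\begin{equation}\label{eq:pmi}
\Dim\LB\ge\frac{d\,\delta}{m}.
\end{equation}
Let $d\ge2$, $m\ge2$ and $q=2^d\,d!$. For every integer $T\ge1$ there is a network with $m$ leaders and positive definite $d\times d$ weights such that
\begin{equation}\label{eq:counter}
\delta\ge mT,\qquad \Dim\LB\le d\big(T+(2q+1)m+1\big).
\end{equation}
Hence, for $d\ge2$, the constant $1/m$ in \eqref{eq:pmi} is best possible, even among positive definite weights.
\end{thm}

\begin{IEEEproof}
(Lower bound) Let $\rho$ be the largest distance between a leader and a node. In a PMI sequence, assign to each node a leader that witnesses the defining property. The nodes assigned to one leader have distinct distances from it, so $\delta\le m(\rho+1)$. Theorem~\ref{thm:single}, applied to a leader attaining $\rho$, gives $\Dim\LB\ge d(\rho+1)$. This proves \eqref{eq:pmi}.

(Construction) Let $\Gamma$ be the group of the $q$ signed permutation matrices of order $d$, and write $M^g=gMg^\top$ for $g\in\Gamma$. Summing over signs cancels the off-diagonal entries, and summing over permutations equalizes the diagonal ones. Thus every $d\times d$ matrix $M$ satisfies
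\begin{equation}\label{eq:avg}
\sum_{g\in\Gamma}M^g=\frac qd\,\tr(M)\,I_d .
\end{equation}
Take $E,F,P_1,P_2$ from Lemma~\ref{lem:trace} and put $W=P_1+P_2$. Choose $\mu>2$ so large that
\[
G_a=\mu I_d-2P_2-F\succ0,\quad G_b=\mu I_d-2P_2-E\succ0 .
\]
The network has one hub $h$. For each $i\in\underline{m}$ it has a leader $l_i$, a pair of nodes $a_{i,g},b_{i,g}$ for each $g\in\Gamma$, and a tail $z_{i,1},\dots,z_{i,T}$. The edges and their positive definite weights are
\[
\begin{array}{ll@{\qquad}ll}
(l_i,a_{i,g}): & F^g, & (a_{i,g},h): & G_a^g,\\
(a_{i,g},b_{i,g}): & W^g, & (b_{i,g},h): & G_b^g,\\
(b_{i,g},z_{i,1}): & E^g, & (z_{i,k},z_{i,k+1}): & I_d .
\end{array}
\]

(Distances) We have $\dist(l_i,z_{i,k})=k+2$. For $j\ne i$, every path from $l_j$ to $z_{i,k}$ passes through $h$, and $\dist(l_j,z_{i,k})=k+3$. List the nodes $z_{i,k}$ by increasing $k$, breaking ties by $i$. Every node listed after $z_{i,k}$ is at distance at least $k+3$ from $l_i$. The list is therefore a PMI sequence, and $\delta\ge mT$.

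(Controllable subspace) Fix $s>0$ and $u\in\R^{dm}$, and let $x=(sI+L)^{-1}Bu$. We claim that $x$ takes the same values on all $m$ tails.

The diagonal blocks of $L$ at $a=a_{i,g}$ and $b=b_{i,g}$ both equal $\Delta^g$, where $\Delta=\mu I_d+P_1-P_2$. The rows of $(sI+L)x=Bu$ at these two nodes read
\begin{align*}
(sI_d+\Delta^g)x_a-W^gx_b&=F^gx_{l_i}+G_a^gx_h=:\phi_a,\\
(sI_d+\Delta^g)x_b-W^gx_a&=E^gx_{z_{i,1}}+G_b^gx_h=:\phi_b .
\end{align*}
Put $\sigma=s+\mu$. Then $sI_d+\Delta-W=\sigma I_d-2P_2$ and $sI_d+\Delta+W=\sigma I_d+2P_1$. Adding and subtracting the two rows gives
\[
x_b=J_-^g\,\phi_a+J_+^g\,\phi_b,
\]
where
\[
J_\pm=\tfrac12\big((\sigma I_d-2P_2)^{-1}\pm(\sigma I_d+2P_1)^{-1}\big).
\]
Because $P_1$ and $P_2$ are projections,
\[
J_-=\frac{P_1}{\sigma(\sigma+2)}+\frac{P_2}{\sigma(\sigma-2)},
\]
and Lemma~\ref{lem:trace} yields $\tr(EJ_-F)=0$.

The nodes outside the $i$th tail enter its rows only through the term $\sum_gE^gx_{b_{i,g}}$ in the row of $z_{i,1}$. After substitution for $x_{b_{i,g}}$, the coefficient of $x_{l_i}$ in this term is
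\[
\sum_{g\in\Gamma}(EJ_-F)^g=0,
\]
by \eqref{eq:avg}. So the vector $\xi_i=(x_{z_{i,1}},\dots,x_{z_{i,T}})$ satisfies an equation $M_1\xi_i=M_2x_h$, in which $M_1$ and $M_2$ do not depend on $i$. The matrix $M_1$ is the Schur complement obtained by eliminating the nodes $a_{i,g},b_{i,g}$ from the principal submatrix of $sI+L$ on these nodes and the $i$th tail. Hence $M_1\succ0$, and $\xi_1=\dots=\xi_m$, as claimed.

Let $\mathcal{Z}$ be the subspace of vectors whose $m$ tails agree. It has dimension $d(T+(2q+1)m+1)$. For all large $s$ and all $u$, we have shown that
\[
\sum_{k\ge0}s^{-k-1}(-L)^kBu=(sI+L)^{-1}Bu\in\mathcal{Z}.
\]
Comparing coefficients gives $\LB\subseteq\mathcal{Z}$, which proves \eqref{eq:counter}. Letting $T\to\infty$ proves the last assertion.
\end{IEEEproof}

In these networks the covering radius is $T+2$ and all spacings equal $4$. Theorem~\ref{thm:multi} thus gives $\Dim\LB\ge d(T+2m+1)$, which is correct up to an additive term independent of $T$. On the same graph, weights that are positive multiples of $I_d$ always give dimension at least $dmT$.

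\section{Examples}\label{sec:examples}

The first example shows why the argument for trees does not carry over to graphs with cycles.

\begin{example}
Take the cycle $1,2,3,4$ with leader $1$ and the positive definite weights
\[
A_{12}=A_{34}=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad
A_{23}=A_{41}=\begin{bmatrix}5&4\\4&5\end{bmatrix}.
\]
The block of $L^2B$ at node $3$ is
\[
A_{32}A_{21}+A_{34}A_{41}=\begin{bmatrix}10&20\\20&40\end{bmatrix},
\]
which has rank one. The block triangular form of $[B\ \ LB\ \ L^2B]$ therefore certifies only rank $2+2+1=5$. By Theorem~\ref{thm:single}, the rank is $6$.
\end{example}

In the second example no edge is positive definite.

\begin{example}
Let $d=2$ and take a cycle with $2r\ge4$ nodes and one leader. Two arcs join the leader to the opposite node. Give all edges of one arc the weight $y_1y_1^\top$, and all edges of the other the weight $y_2y_2^\top$, where $y_1,y_2$ are linearly independent. Since $\rank L\le2r$, the network does not reach consensus. Nevertheless $\cY_k=\R^2$ for every $k\in\underline{r}$, and \eqref{eq:single} gives $\Dim\LB\ge2(r+1)$. If $y_1^\top y_2=0$, the leader drives two scalar paths with $r+1$ nodes each, and equality holds. Otherwise the two weights do not commute, so they do not split into orthogonal scalar layers.
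\end{example}

The last example illustrates the gain from several leaders.

\begin{example}
Take the grid graph on $\{0,\dots,90\}^2$ with arbitrary positive definite weights. Let the leaders be the $100$ nodes whose coordinates are both multiples of $10$. Each leader has at least two neighbors that are not leaders, so zero forcing gives only $100d$. Theorem~\ref{thm:single}, applied at a corner, gives $181d$. The covering radius and all $99$ spacings equal $10$, so Theorem~\ref{thm:multi} gives $\Dim\LB\ge506d$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have proved a distance-based lower bound on the controllable dimension of connected undirected networks with positive semi-definite matrix weights. For positive definite weights, the single-leader bound $d(r+1)$ holds on every such graph, and it extends to several leaders through their covering radius and minimum spanning tree. For $d\ge2$ and $m$ leaders, the PMI bound loses a factor of exactly $m$ in the worst case.

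Our tightness results concern the parameters in the bounds, not each individual graph. We have not determined the minimum dimension over all matrix weights for a given graph and leader set. Directed and signed networks are also left open, since Lemma~\ref{lem:rank} relies on the symmetry of $L$ and on the form \eqref{eq:null} of its null space.

\end{document}
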